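# Quadratic Memory Is Necessary for Square-Root Regret in Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized exploration suggests that a small, incrementally trained ensemble could replace the covariance matrices and stored histories used by provably efficient reinforcement learning. We prove that no method can do so and keep square-root regret. In a $d$-dimensional linear MDP with two actions and horizon $H$, every agent that carries $d^{2-\eta}$ bits between episodes suffers regret $\Omega(HK^{3/4})$ over $K$ episodes, for any polynomial $K$. The bound is unconditional, allows randomization and unlimited computation, and uses initial states fixed in advance. On the hard family it is tight up to constants, while $\tilde O(d^2)$ bits give $\tilde O(Hd\sqrt K)$. Any regret bound of the form $\mathrm{poly}(d,H)K^{3/4-\gamma}$ requires $\Omega(d^2/\log^5 d)$ bits. The same construction shows that, below quadratic memory, gradient descent is optimal for online linear regression and the perceptron is optimal for online classification.

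## 1. Introduction

Provably efficient reinforcement learning (RL) uses much more memory than the value function it learns. A linear value function has $d$ parameters. Upper confidence bound methods such as LSVI-UCB (Jin et al., 2020) keep a $d\times d$ Gram matrix in addition. For large models, a cost that is quadratic in the number of parameters is prohibitive.

Randomized exploration is the main candidate for avoiding this cost. Bootstrapped DQN (Osband et al., 2016) trains a few value functions by stochastic gradient steps. Ishfaq et al. (2021) gave theoretical support to such methods with LSVI-PHE, which fits $M$ regressions to perturbed histories and acts greedily on their maximum. They obtain $\sqrt K$ regret for arbitrary initial states without computing a bonus. However, LSVI-PHE stores the history and takes $M=\tilde O(d)$, although a small $M$ works in their experiments. Later guarantees also use a Gram matrix, a large buffer, or at least $d$ ensemble members. It is natural to ask whether some lightweight algorithm has the same guarantee.

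In this work we show that none does. On a simple family of two-action linear MDPs, with $K$ polynomial in $d$, the best achievable regret depends on memory as follows.

| Bits kept between episodes | Regret |
|---|---|
| from $O(d\log (dK))$ up to $d^{2-\eta}$ | $\Theta(HK^{3/4})$ |
| up to $c_\gamma d^2/\log^5(dK)$ | $\Omega(HK^{3/4-\gamma})$ |
| $O(d^2\log(dK))$ | $\tilde O(Hd\sqrt K)$ |

Here $\eta,\gamma>0$ are arbitrary constants. The upper bounds come from known algorithms, and the lower bounds are our contribution.

The rate $K^{3/4}$ is the optimal rate in unbounded dimension (Abe and Long, 1999). An agent with $d^{2-\eta}$ bits therefore gains nothing from the dimension being small. Its memory can grow by a factor of almost $d$ beyond that of gradient descent without improving the regret by more than a constant.

The proof has two ingredients. The first is a stream of nested rotations, in which a matrix is always shown before the vector it must be multiplied by. The second is an information inequality, which shows that each rotation teaches an $S$-bit learner only $\tilde O(\sqrt S)$ nats, whatever it knew before.

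## 2. Preliminaries

We consider episodic MDPs with horizon $H$ and deterministic rewards in $[0,1]$. The environment picks the initial state $s_1^t$ of each episode, as in Jin et al. (2020) and Ishfaq et al. (2021). If the agent follows $\pi^t$ in episode $t$, then
$$\mathrm{Regret}(K)=\sum_{t=1}^K\big[V_1^*(s_1^t)-V_1^{\pi^t}(s_1^t)\big].$$
The MDP is *linear* if its rewards and transition probabilities are linear in a known feature map $\phi$ with $\|\phi\|\le1$. The standard normalization bounds the coefficient vectors by the square root of the dimension.

**Definition 2.1 ($S$-bit agent).** An $S$-bit agent carries only a string $Z\in\{0,1\}^S$ from one episode to the next. Its actions and its next string are arbitrary measurable functions of $Z$, the episode index, the current trajectory so far, and an infinite random seed. The seed is independent of the environment and is stored for free.

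Time, workspace and precision within an episode are unrestricted. Perturbations and sketching matrices can be regenerated from the seed at no cost.

**Definition 2.2 (The family $\mathcal M(d,H,\rho)$).** Let $H\ge2$ and $\rho\ge1/2$. An instance has an unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le\rho$. Initial states are vectors $x$ with $\|x\|\le1$ and $|\langle x,\theta\rangle|\le1/2$. An action $a\in\{-1,1\}$ leads to the state *good* with probability $\frac12+a\langle x,\theta\rangle$, and otherwise to *bad*. Both states are absorbing. The reward is $1$ at *good* and $0$ elsewhere.

This is a linear MDP of dimension $d+3$, with
$$\phi(x,a)=\tfrac1{\sqrt2}(ax,1,0,0),\qquad \phi(\text{good},a)=e_{d+2},\qquad \phi(\text{bad},a)=e_{d+3},$$
$$\mu(\text{good})=(\sqrt2\theta,\tfrac1{\sqrt2},1,0),\qquad \mu(\text{bad})=(-\sqrt2\theta,\tfrac1{\sqrt2},0,1),$$
and reward vector $e_{d+2}$. For $\rho=1/2$ and $d\ge3$, the standard normalization holds and every point of the unit ball is a valid initial state. A wrong first action costs $2(H-1)|\langle x,\theta\rangle|$.

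**Additional notations.** An *$S$-bit predictor* sees $x_i\in\mathbb R^d$, guesses $\hat y_i\in\{-1,1\}$, sees $y_i\in\{-1,0,1\}$, and updates its $S$ bits. It may use the round index, a free seed and fresh coins. It makes a *mistake* if $\hat y_i=-y_i$. We write $\mathrm O(k)$ for the orthogonal group and $I(\cdot\,;\cdot)$ for mutual information in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3. Construction: Nested Rotations

We construct $N$ examples that are consistent with one linear function but unpredictable with little memory. Fix $N>d$, a depth $1\le L\le d-2$ and a tolerance $\zeta\in(0,1/2]$. Set
$$k=\Big\lfloor\frac{d-1}{L+1}\Big\rfloor,\qquad D=k(L+1),\qquad B=\big\lceil (N/k)^{1/L}\big\rceil,$$
$$p=B^{-1/2},\qquad q=\sqrt{1-p^2},\qquad \alpha_0=k^{-1/2}(eB)^{-L/2},\qquad \tau=\frac{\zeta\alpha_0}{80LB^L}.$$
Note that $N\le kB^L\le2^LN$.

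The construction has two global variables. The *frame* $U\in\mathrm O(D)$ has row blocks $U_0,\dots,U_L$, each of size $k\times D$. The *reference* $v\in\mathbb R^D$ is a running approximation to a hidden vector $w$.

---

**Algorithm 1: Nested rotations**

Draw independently a Haar-distributed $U$, a vector $v_0\sim\mathcal N(0,I_D/D)$, and $\beta^*\sim\mathcal N(0,I_k)$. Set $v=v_0$ and $w=v_0+k^{-1/2}U_L^\top\beta^*$. Call $\mathrm{Descend}(L,\beta^*,k^{-1/2})$.

$\mathrm{Descend}(\ell,\beta,\alpha)$, with arguments passed by value:

1. If $\ell=0$, emit the $k$ examples in (1).
2. If $\ell\ge1$, repeat $B$ times:
   - (a) Draw a fresh Haar $O\in\mathrm O(k)$ and a fresh $\nu\sim\mathcal N(0,I_k)$.
   - (b) Set $(U_{\ell-1},U_\ell)\leftarrow\big(qU_{\ell-1}+pU_\ell,\ O(qU_\ell-pU_{\ell-1})\big)$ and $\beta'=\sqrt{1-\tau^2}\,O\beta+\tau\nu$.
   - (c) Call $\mathrm{Descend}(\ell-1,\beta,p\alpha)$.
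   - (d) Set $(\beta,\alpha)\leftarrow(\beta',q\alpha)$.
3. Set $v\leftarrow v+\alpha U_\ell^\top\beta$.

---

We call an invocation with $\ell=0$ a *leaf*. For the $j$-th row $u_j$ of $U_0$, a leaf emits $(x,y)=(0,0)$ if $|\beta_j|<1/2$. Otherwise it emits
$$x=\frac{\alpha_0}{2\alpha|\beta_j|}\cdot\frac{(u_j,\,-\langle u_j,v\rangle)}{64},\qquad y=\operatorname{sign}(\beta_j).\tag{1}$$
The stream consists of the first $\lfloor N/k\rfloor$ leaves, padded to length $N$ with examples $(0,0)$. The hidden parameter is $\bar\theta=(w,1)/64$. Vectors are padded with zeros to dimension $d$.

To see the idea, suppose that $w-v=\alpha U_\ell^\top\beta$. Step (b) tilts the block below towards $U_\ell$, and the recursive call then reveals $\beta$. A learner who remembered the old $U_\ell$ could now recover $w$. But that block has been scrambled by $O$, and $\beta$ was unknown while the block was available.

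The learner can still recover the projection of $w-v$ onto the tilted block. This is a $1/B$ fraction of its squared length, the same progress as a gradient step. So the step can be repeated $B$ times at every level. The small noise $\tau\nu$ serves only to keep information quantities finite.

**Proposition 3.1 (Consistency).** Let $\varepsilon=2^{-13}\alpha_0$. With probability at least $0.99$,
$$\|\bar\theta\|\le1,\qquad\|x_i\|\le1,\qquad|\langle x_i,\bar\theta\rangle-\varepsilon y_i|\le\zeta\varepsilon\quad\text{for all }i\le N.\tag{2}$$

## 4. Theoretical Analysis

All proofs are in the appendix.

### 4.1 Information bound for nested rotations

Our main lemma describes one rotation. The variable $Y$ stands for everything the learner retains. It may be arbitrarily correlated with the secret $\beta$, which is what allows the lemma to be iterated.

**Lemma 4.1 (One rotation).** Let $(\beta,U,Y)$ be jointly distributed, with marginals $\beta\sim\mathcal N(0,I_k)$ and $U$ Haar on $\mathrm O(D)$. Let $O$ be Haar on $\mathrm O(k)$ and $\nu\sim\mathcal N(0,I_k)$, independent of each other and of $(\beta,U,Y)$. For a measurable $R:\mathrm O(k)\to\mathrm O(D)$ and $\tau\in(0,1)$, put
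$$U'=R(O)U,\qquad\beta'=\sqrt{1-\tau^2}\,O\beta+\tau\nu.$$
Then for every integer $1\le n\le k$,
$$I(\beta';\,U',Y,\beta)\ \le\ I(\beta;\,U,Y)+\frac{I(U;Y)}{n}+\frac n2\log\Big(1+\frac k{\tau^2}\Big).$$

On the left side the old secret is revealed in full. Even so, when $I(U;Y)=O(S)$, the information about the new secret exceeds that about the old one by only $\tilde O(\sqrt S)$. Applying the lemma along the recursion gives the following.

**Theorem 4.2 (Unpredictable stream).** Let $N,L\ge1$ be integers, $\zeta\in(0,1/2]$ and $\iota=L+\log(2dN/\zeta)$. Suppose that
$$d\le S\le\frac{c\,d^2}{L^4N^{2/L}\,\iota}.$$
Then there are a number $\varepsilon\ge2^{-13}3^{-L}N^{-1/2}$ and a distribution over $\bar\theta$ and $(x_i,y_i)_{i\le N}$ such that:

1. Property (2) holds with probability at least $0.99$.
2. Every $S$-bit predictor makes at least $N/8$ mistakes in expectation.

If $N\le d$, one can take $\varepsilon=N^{-1/2}$.

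### 4.2 Regret bound for memory-limited agents

**Theorem 4.3 (Main theorem).** Let $H,K\ge2$ and $\rho\ge1/2$. Let $L$ be an integer with $1\le L\le\log_2(2K)$, and suppose that
$$d\le S\le\frac{c\,d^2}{L^4K^{2/L}\log(2dK)}.$$
For every $S$-bit agent, there are an instance of $\mathcal M(d,H,\rho)$ and a fixed sequence of initial states on which
$$\mathbb E[\m{Regret}(K)]\ \ge\ c\,H\min\big\{K,\ 2^{-L}\sqrt\rho\,K^{3/4}\big\}.$$

Different depths give different consequences.

**Corollary 4.4.**

- **(a)** Fix $\eta\in(0,1)$ and $\kappa>0$. If $d$ is large, $K\le d^\kappa$ and $S\le d^{2-\eta}$, then the worst-case expected regret is $\Omega_{\eta,\kappa}\big(H\min\{K,\sqrt\rho\,K^{3/4}\}\big)$.
- **(b)** Fix $\gamma\in(0,1)$. If $d\le S\le c_\gamma d^2/\log^5(2dK)$, then it is $\Omega(HK^{3/4-\gamma})$ already for $\rho=1/2$. Hence an algorithm with regret $\mathrm{poly}(d,H)K^{3/4-\gamma}$ in linear MDPs must use $\Omega(d^2/\log^5d)$ bits for some $K=\mathrm{poly}(d)$.
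- **(c)** If $d\le S\le cd^2/\log^5(2dK)$ and $\rho=K^3$, then it is $\Omega(HK)$.

**Remark 4.5.** Suppose an agent keeps $M$ vectors in $\mathbb R^d$ at polylogarithmic precision. They may be ensemble members, rows of a sketch, optimizer moments or replayed states. By (b), square-root regret requires $M=\tilde\Omega(d)$. The order $\tilde O(d)$ in Ishfaq et al. (2021) is thus unavoidable for an implementation that keeps only its ensemble. We make no claim about the ensemble size of an agent that also keeps its history.

**Remark 4.6.** In (c), the linear class still has eluder dimension and log-covering number $O(d\log (dHK))$ at scale $1/K$. Yet with $d^{2-\eta}$ bits, the regret is linear for $K$ as large as $\exp(\Omega(d^{\eta/5}))$. So in this memory regime, these two complexity measures do not even guarantee polynomial sample complexity for linear functions.

### 4.3 Matching upper bounds

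The next bound is the Abe–Long algorithm, as analysed by Foster and Rakhlin (2020), with the bits counted.

**Proposition 4.7.** Consider a linear contextual bandit with $A$ actions, rewards in $[0,1]$, features in the unit ball of $\mathbb R^d$ and parameter norm at most $\rho$. An agent with $O(d\log(2dK))$ bits has expected regret at most $3\sqrt{A\rho}\,K^{3/4}$ on every sequence of contexts.

The first step of $\mathcal M(d,H,\rho)$ is such a bandit, with features $(ax,1)/\sqrt2$ and parameter norm at most $2\rho$. So Corollary 4.4(a) is tight up to constants for all $S$ between $Cd\log(2dK)$ and $d^{2-\eta}$.

With quadratic memory, OFUL (Abbasi-Yadkori et al., 2011) has regret $\tilde O(Hd\sqrt K)$ on this family, with logarithmic dependence on $\rho$. It stores a Gram matrix and a vector. Rounding features so that each mean changes by at most $K^{-2}$ makes these fit in $O(d^2\log(dK\rho))$ bits. The memory threshold is therefore $d^2$ up to logarithmic factors.

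### 4.4 Online regression and classification

**Corollary 4.8.** Fix $\eta\in(0,1)$ and $\kappa>0$, and let $d$ be large. The following hold for all learners with at most $d^{2-\eta}$ bits, including randomized and improper ones, on sequences fixed in advance.

- **(a)** Online linear regression with squared loss, unit-ball features and comparators, labels in $[-1,1]$, and $K\le d^\kappa$ rounds has worst-case expected regret $\Omega_{\eta,\kappa}(\sqrt K)$.
- **(b)** Online classification of unit-ball examples that are separable with margin $\gamma\in[d^{-\kappa},1]$ has worst-case expected mistake count $\Omega_{\eta,\kappa}(\gamma^{-2})$.

These rates are attained by online gradient descent and the perceptron. With a Gram matrix, the regret in (a) drops to $O(d\log K)$ (Vovk, 2001).

## 5. Related Works

**RL with Function Approximation.** Minimax regret for linear MDPs is attainable up to lower-order terms (He et al., 2023). Fan (2026) gives a polynomial-time algorithm under linear Bellman completeness. Zanette and Wainwright (2022) and John et al. (2024) reduce the growth of memory with the number of episodes, but still keep $d\times d$ matrices. We know of no earlier superlinear memory lower bound for achieving square-root regret in linear MDPs or linear bandits.

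**Randomized Exploration and Sketching.** Linear Thompson sampling (Agrawal and Goyal, 2013) stores a Gram matrix. Ensemble sampling has square-root regret with about $d\log K$ members (Janz et al., 2024). Sketched second-order methods use less memory, but their guarantees degrade with the discarded part of the spectrum (Luo et al., 2016; Kuzborskij et al., 2019). Our results show that some such loss is necessary for every algorithm.

**Memory Lower Bounds.** Raz (2016) proved that learning parities needs quadratic memory or exponentially many samples. For real linear problems, Dagan et al. (2019) prove quadratic space bounds in the one-pass streaming model. Sharan et al. (2019) show that Gaussian regression to accuracy $\varepsilon$ with subquadratic memory needs $\Omega(d\log\log(1/\varepsilon))$ samples. Marsden et al. (2022) prove that optimal query complexity in convex optimization needs superlinear memory.

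The closest work is Blanchard (2024), which shows that gradient descent is Pareto-optimal for feasibility problems with a separation oracle. It uses a hierarchy of subspaces refreshed on different time scales, and we borrow that general plan. Its exponent in $1/\varepsilon$ deteriorates as memory grows beyond linear, and its bound for randomized algorithms stops at $d^{5/4}$ bits. In our prediction setting, the optimal exponent persists up to nearly quadratic memory.

Our proof of Lemma 4.1 draws conditionally independent copies from a posterior. This is a standard device, known as taking replicas in statistical physics and used in information theory by Zhang and Yeung (1998).

## 6. Conclusion

When initial states are arbitrary, square-root regret with linear function approximation requires nearly quadratic memory, whichever exploration mechanism is used. The obstruction already lies in prediction, since both actions in our family are equally informative.

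Two questions remain open. First, our initial states are fixed in advance but are not i.i.d. Some such feature is needed for Corollary 4.8(a), because averaged stochastic gradient descent attains the fast rate for i.i.d. least squares (Bach and Moulines, 2013). We do not determine the memory needed in linear MDPs with a fixed initial distribution. Second, our matching upper bounds cover contextual bandits and the hard family. We do not know whether $K^{3/4}$ is attainable with nearly linear memory in every linear MDP.

## A. Analysis of Nested Rotations

The sequence of calls in Algorithm 1 and all the scales $\alpha$ are deterministic. At any fixed point of the execution, $U$ is Haar, because it has only been multiplied on the left by orthogonal matrices independent of its initial value. Each local variable $\beta$ is marginally $\mathcal N(0,I_k)$.

### A.1 Consistency

**Proof of Proposition 3.1.** Give each active call at level $\ell$ the vector $\alpha U_\ell^\top\beta$. From step (b) until step (d), use its updated values $(\beta',q\alpha)$ and count its child as active until the child returns. Let $z$ be the sum of these vectors.

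The summands are orthogonal, since they belong to different blocks. A call at level $\ell$ changes no block above $\ell$. Initially $z=w-v$.

*Step 3* removes one summand from $z$ and adds it to $v$. It preserves $v+z$ and does not increase $\|z\|$.

*Step (b)* splits one summand between a call and its child. Write primes for the new blocks. Then $U_\ell=pU'_{\ell-1}+qO^\top U'_\ell$, so
$$\alpha U_\ell^\top\beta=p\alpha\,U_{\ell-1}'^\top\beta+q\alpha\,U_\ell'^\top O\beta.$$
Thus $z$ changes only because $\beta'$ replaces $O\beta$. The change has norm $q\alpha\|\beta'-O\beta\|$.

Let $J$ be the sum of these norms over all rotations. At all times,
$$\|w-v-z\|\le J,\qquad \|z\|\le k^{-1/2}\|\beta^*\|+J,\qquad\|v-v_0\|\le2k^{-1/2}\|\beta^*\|+2J.\tag{3}$$
There are at most $LB^L$ rotations. Also $\alpha\le k^{-1/2}$ and $\mathbb E\|\beta'-O\beta\|^2\le2k\tau^2$. Minkowski's inequality gives
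$$(\mathbb EJ^2)^{1/2}\le2\tau LB^L=\zeta\alpha_0/40.\tag{4}$$

By Markov's inequality applied to squares, each of the bounds
$$\|v_0\|\le20,\qquad k^{-1/2}\|\beta^*\|\le20,\qquad J\le\zeta\alpha_0/2$$
fails with probability at most $1/400$. Suppose all three hold. Then $\|w\|\le40$, and $\|v\|\le61$ throughout.

Since $(1-1/B)^{B-1}\ge1/e$, every leaf has $\alpha\ge k^{-1/2}(pq^{B-1})^L\ge\alpha_0$. So the first factor in (1) is at most one, and the norm bounds in (2) follow.

At a leaf, $U_0z=\alpha\beta$. By (3), $|\langle u_j,w-v\rangle-\alpha\beta_j|\le J$. For a nonzero example,
$$\langle x,\bar\theta\rangle=\varepsilon\,\frac{\langle u_j,w-v\rangle}{\alpha|\beta_j|},$$
which differs from $\varepsilon y$ by at most $2\varepsilon J/\alpha_0\le\zeta\varepsilon$. Zero examples satisfy (2) trivially. ∎

**Lemma A.1.** At any fixed point of the execution, $I(U;v,Z)\le S+2d$ for every random variable $Z$ with at most $2^S$ values.

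**Proof.** The pair $(U,v-v_0)$ is independent of $v_0$. By (3) and (4), $\mathbb E\|v-v_0\|^2\le9$. Treating $v_0$ as Gaussian noise, data processing and Lemma C.2 give
$$I(U;v)\le I(v-v_0;v)\le\tfrac D2\log10\le2d.$$
Finally, $I(U;Z\mid v)\le S$. ∎

### A.2 One rotation

For a random vector or matrix $X$, let $\mathsf D(X\mid Y)$ be the expected KL divergence of the conditional law of $X$ given $Y$ from the standard Gaussian law. Lemma C.1 lists the properties we use.

**Proof of Lemma 4.1.** We may assume that the right side is finite. Given $(U,Y)$, draw $n$ independent copies $\beta^{(1)},\dots,\beta^{(n)}$ from the conditional law of $\beta$. Let $X\in\mathbb R^{k\times n}$ have these as its columns.

Rotate all the copies by the *same* $O$ that defines $U'$, and add independent noise:
$$X'=\sqrt{1-\tau^2}\,OX+\tau G.$$
Here $G$ is a standard Gaussian matrix, and $(O,G)$ is independent of $(X,U,Y)$. Let $\beta'^{(i)}$ be the $i$-th column of $X'$. Each tuple $(\beta'^{(i)},U',Y,\beta^{(i)})$ has the law of $(\beta',U',Y,\beta)$.

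By conditional independence and Lemma C.1(i)–(ii),
$$n\,I(\beta;U,Y)=\mathsf D(X\mid U,Y)=\mathsf D(X\mid Y)+I(X;U\mid Y).\tag{5}$$
The same two properties give
$$\begin{aligned}n\,I(\beta';U',Y,\beta)&\le\mathsf D(X'\mid U',Y,X)\\&=\mathsf D(X'\mid Y)+I(X';X\mid Y)+I(X';U'\mid X,Y).\end{aligned}\tag{6}$$
We bound the three terms in order.

**Term (i).** The kernel taking $X$ to $X'$ preserves the standard Gaussian law. By Lemma C.1(iii),
$$\mathsf D(X'\mid Y)\le\mathsf D(X\mid Y).$$

**Term (ii).** Since $Y\to X\to X'$ is a Markov chain, $I(X';X\mid Y)\le I(X';X)$. Take a measurable QR factorization $X=QT$, where $Q\in\mathrm O(k)$ and $T$ vanishes below its $n$-th row.

Conditionally on $X$, the matrix $\tilde O=OQ$ is Haar, and $\tilde G=\tilde O^\top G$ is standard Gaussian and independent of $\tilde O$. So $X,\tilde O,\tilde G$ are independent, and
$$X'=\tilde O\big(\sqrt{1-\tau^2}\,T+\tau\tilde G\big).$$
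At most $n^2$ entries in the parentheses depend on $X$, and $\mathbb E\|T\|_F^2=nk$. Data processing and Lemma C.2 give
$$I(X';X)\le\frac{n^2}2\log\Big(1+\frac k{\tau^2}\Big).$$

**Term (iii).** Since $X'$ is a function of $(X,O,G)$,
$$I(X';U'\mid X,Y)\le I(X,Y,O,G;\,U')=I(O,G;U')+I(X,Y;U'\mid O,G).$$
The first summand is zero, because $U'$ is Haar given $(O,G)$. Given $(O,G)$, the map $U\mapsto U'$ is a bijection. So the second summand equals
$$I(X,Y;U)=I(U;Y)+I(X;U\mid Y).$$

Substituting the three bounds into (6) and using (5),
$$n\,I(\beta';U',Y,\beta)\le n\,I(\beta;U,Y)+I(U;Y)+\frac{n^2}2\log\Big(1+\frac k{\tau^2}\Big).$$
Divide by $n$. ∎

### A.3 Mistake bound

**Proof of Theorem 4.2.** If $N\le d$, take $x_i=e_i$, independent uniform signs $y_i$, and $\bar\theta=N^{-1/2}\sum_iy_ie_i$. Every predictor then makes $N/2$ mistakes in expectation.

For $N>d$, use Algorithm 1. The hypothesis implies $L^4\iota\le cd$. For small $c$, this gives $k\ge d/(4L)$ and $\iota\le S$. Since $kB^L\le2^LN$, we have $\alpha_0\ge3^{-L}N^{-1/2}$, so Proposition 3.1 proves the first claim.

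For the second claim, condition on the predictor's seed, and let $Z$ denote its current memory.

**Cost of a rotation.** The definition of $\tau$ gives $\log(1+k/\tau^2)\le C\iota$. Apply Lemma 4.1 with $Y=(v,Z)$ and $n=\lceil\sqrt{S/\iota}\rceil$, which is at most $k$ for small $c$. By Lemma A.1, $I(U;Y)\le3S$. So the last two terms in Lemma 4.1 sum to at most
$$\Delta=C\sqrt{S\iota}.$$
Since $B\le2N^{1/L}$, the hypothesis on $S$ gives, for small enough $c$,
$$LB\Delta\le k/200.\tag{7}$$

**Induction over calls.** Consider a call at level $\ell\ge1$. Let $\Phi_j=I(\beta;U,v,Z)$, with all variables taken at the start of its $j$-th iteration. Let $U'$ be the frame after step (b) of that iteration.

The child receives $\beta$. Since $U'$ is obtained from $U$ using independent randomness, the child starts with
$$I(\beta;U',v,Z)\le\Phi_j.\tag{8}$$

When the child returns, the frame, reference and memory are functions of $(U',v,Z,\beta)$ and of fresh randomness. That randomness is independent of $(\beta',U',v,Z,\beta)$. By data processing and Lemma 4.1,
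$$\Phi_{j+1}\le I(\beta';U',v,Z,\beta)\le\Phi_j+\Delta.\tag{9}$$

The root has $\Phi_1=0$. By (8) and (9), the information grows by at most $B\Delta$ per level on the way to a leaf. So (7) shows that on entering any leaf,
$$I(\beta;U,v,Z)\le k/200.$$

**Mistakes at a leaf.** Let $W_j=(U,v,Z,\beta_1,\dots,\beta_{j-1})$, with $Z$ taken on entry. The coordinates of $\beta$ are independent, so the chain rule gives
$$\sum_{j=1}^kI(\beta_j;W_j)=I(\beta;U,v,Z)\le k/200.$$

By (1), the guess on the $j$-th example is a randomized function of $(W_j,|\beta_j|)$. If $\beta_j$ were independent of $W_j$, the mistake probability would be $\frac12\mathbb P(|\beta_j|\ge\frac12)>0.3$. By Pinsker's inequality, it is therefore at least $0.3-\sqrt{I(\beta_j;W_j)/2}$.

By Jensen's inequality, each leaf has at least $k/4$ expected mistakes. Since $k\lfloor N/k\rfloor\ge N/2$, the total is at least $N/8$. ∎

## B. Regret Bounds

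### B.1 Lower bound

**Proof of Theorem 4.3.** Set
$$g=\min\{\tfrac14,\ 2^{-9-L}\sqrt\rho\,K^{-1/4}\},\qquad m=\min\{K,\lceil(32g)^{-2}\rceil\},$$
and let $N=\lfloor K/m\rfloor$ and $\zeta=1/(100K)$. Then $Nm\ge K/2$ and $\iota\le C\log(2dK)$, so Theorem 4.2 applies.

**The instance.** Draw the stream of Theorem 4.2 and put $\theta=(g/\varepsilon)\bar\theta$. Use each $x_i$ as the initial state for $m$ consecutive episodes, and use $0$ in any remaining episodes. If (2) fails, replace $\theta$ and all initial states by zero.

Suppose that (2) holds. Then $|\langle x_i,\theta\rangle-gy_i|\le g\zeta$, so $|\langle x_i,\theta\rangle|\le1/2$. If $m=K$, then $N=1$, $\varepsilon=1$ and $\|\theta\|\le g\le\rho$. Otherwise $N\le1024Kg^2$, and
$$\|\theta\|\le2^{13}3^Lg\sqrt N\le2^{18}3^Lg^2\sqrt K\le\rho.$$
So the instance always belongs to $\mathcal M(d,H,\rho)$.

**From an agent to a predictor.** Define an *ideal* environment that presents each $x_i$ for $m$ episodes and moves to *good* with probability exactly $\frac12+gay_i$. Call an episode *wrong* if its first action is $-y_i$.

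The predictor stores the agent's $S$ bits and handles example $i$ as follows.

1. On seeing $x_i$, it simulates the next $m$ episodes with fair coins as outcomes. It guesses the first action of a uniformly chosen episode, and discards this simulation.
2. On seeing $y_i$, it simulates the same $m$ episodes from the same starting memory in the ideal environment. It keeps the resulting memory.

The retained simulations form a run of the agent in the ideal environment.

Condition on the example, the starting memory and the seed. The first actions in a simulation depend only on its first $m-1$ outcomes. Since $\mathrm{KL}(\mathrm{Ber}(\frac12\pm g)\,\|\,\mathrm{Ber}(\frac12))\le4g^2$, the chain rule and Pinsker's inequality bound the total variation distance between the two sequences of first actions by
$$g\sqrt{2(m-1)}<0.045.$$
By Theorem 4.2, the ideal run has at least $(1/8-0.045)Nm=0.08Nm$ wrong episodes in expectation.

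**Transfer to the instance.** Property (2) fails with probability at most $0.01$. When it holds, the real and ideal runs can be coupled to agree except with probability $K\zeta=0.01$. Therefore, in the real run,
$$\mathbb E\big[\mathbf 1\{(2)\text{ holds}\}\cdot\#\text{wrong episodes}\big]\ge0.06Nm\ge0.03K.\tag{10}$$
Each counted episode has $y_i\langle x_i,\theta\rangle\ge g/2$, so it costs at least $Hg/2$. The expected regret is at least $0.015HKg$.

The instance and the initial states were drawn independently of the agent. Hence some fixed draw attains this bound. ∎

**Proof of Corollary 4.4.** For (a), we may assume $S\ge d$, since extra memory can be ignored. Take $L=\min\{\lceil4\kappa/\eta\rceil,\lfloor\log_2(2K)\rfloor\}$. Then $L$ is bounded and $K^{2/L}\le\max\{d^{\eta/2},4\}$, so Theorem 4.3 applies for large $d$.

For (b), take $L=\lceil\gamma\log_2K\rceil$. Then $K^{2/L}\le4^{1/\gamma}$ and $2^{-L}\ge K^{-\gamma}/2$. For the last claim in (b), apply this with $\gamma/2$, $H=2$, and $K$ a sufficiently large fixed power of $d$.

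For (c), take $L=\lceil\log_2K\rceil$. Then $K^{2/L}\le4$ and $2^{-L}\sqrt\rho\,K^{3/4}\ge K/2$. ∎

### B.2 Upper bound

**Proof of Proposition 4.7.** Keep a vector $w_t$ in the ball of radius $\rho$, starting from zero. Let $f_t(a)$ be $\langle\phi_t(a),w_t\rangle$ clipped to $[0,1]$, and let $f_t^*(a)=\langle\phi_t(a),\theta\rangle$. Draw $a_t$ from the distribution in Lemma C.3 and observe the reward $r_t$.

With $\sigma=\rho/\sqrt K$, project
$$w_t-\sigma\,(f_t(a_t)-r_t)\,\phi_t(a_t)$$
onto the ball. Then round each coordinate towards zero on a grid of mesh $\rho/(K\sqrt d)$. The result $w_{t+1}$ takes $O(d\log(2dK))$ bits.

Rounding increases the squared distance to $\theta$ by at most $4\rho^2/K=4\sigma^2$. Hence
$$\|w_{t+1}-\theta\|^2\le\|w_t-\theta\|^2-2\sigma(f_t(a_t)-r_t)\langle\phi_t(a_t),w_t-\theta\rangle+5\sigma^2.$$
Because $f_t^*(a_t)\in[0,1]$, the conditional mean of $(f_t(a_t)-r_t)\langle\phi_t(a_t),w_t-\theta\rangle$ is at least $(f_t(a_t)-f_t^*(a_t))^2$. Summing over $t$,
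$$\sum_{t=1}^K\mathbb E\,(f_t(a_t)-f_t^*(a_t))^2\le3\rho\sqrt K.$$
By Lemma C.3, the expected regret is at most $2AK/\lambda+\frac34\lambda\rho\sqrt K$. Optimizing $\lambda$ gives $\sqrt{6A\rho}\,K^{3/4}$. ∎

### B.3 Regression and classification

**Proof of Corollary 4.8.** (a) Turn a forecaster into an agent for $\mathcal M(d,2,1/2)$. The agent plays the sign $a$ of the forecast, breaking ties towards $1$. It gives the forecaster the label $a$ after *good* and $-a$ after *bad*.

This label takes values in $\{-1,1\}$ and has mean $\langle x,2\theta\rangle$ whichever action was played. So all labels can be drawn in advance. The expected regret against the comparator $2\theta$ equals the expected sum of squared distances between the forecasts and these means.

Each episode counted in (10) contributes at least $g^2$. With the bounded $L$ of Corollary 4.4(a), the total is at least $0.03Kg^2=\Omega_{\eta,\kappa}(\sqrt K)$. Averaging gives a fixed sequence.

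(b) Apply Theorem 4.2 with $\zeta=1/2$, $L=\lceil8\kappa/\eta\rceil$ and
$$N=\max\{1,\lfloor2^{-28}9^{-L}\gamma^{-2}\rfloor\}.$$
Pass only the nonzero examples to the classifier. Counting them takes $O(\log (2N))$ extra bits.

When (2) holds and $N>1$, these examples have margin at least $\varepsilon/2\ge\gamma$. When $N=1$, the margin is $1$. Discarding the event that (2) fails leaves at least $(1/8-1/100)N$ expected mistakes. Averaging again gives a fixed sequence. ∎

## C. Auxiliary Lemmas

The first two lemmas are standard (Cover and Thomas, 2006). They express the chain rule, subadditivity of entropy, data processing, and the capacity of the Gaussian channel.

**Lemma C.1.**

- **(i)** $\mathsf D(X\mid Y,Y')=\mathsf D(X\mid Y)+I(X;Y'\mid Y)$. If $X$ is standard Gaussian, then $\mathsf D(X\mid Y)=I(X;Y)$.
- **(ii)** $\mathsf D(X_1,\dots,X_n\mid Y)\ge\sum_i\mathsf D(X_i\mid Y)$, with equality if the $X_i$ are independent given $Y$.
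- **(iii)** If $Y\to X\to X'$ is a Markov chain whose second kernel preserves the standard Gaussian law, then $\mathsf D(X'\mid Y)\le\mathsf D(X\mid Y)$.

**Lemma C.2.** If $T\in\mathbb R^r$ is independent of $G\sim\mathcal N(0,I_r)$ and $\sigma>0$, then
$$I(T;T+\sigma G)\le\frac r2\log\Big(1+\frac{\mathbb E\|T\|^2}{r\sigma^2}\Big).$$

**Lemma C.3 (Foster and Rakhlin, 2020, Lemma 3).** Let $f,f^*\in[0,1]^A$, $\lambda>0$ and $\hat a\in\arg\max_af(a)$. Put $\pi(a)=1/\big(A+\lambda(f(\hat a)-f(a))\big)$ for $a\ne\hat a$, and give $\hat a$ the remaining probability. Then
$$\sum_a\pi(a)\Big[\max_bf^*(b)-f^*(a)-\frac\lambda4\big(f(a)-f^*(a)\big)^2\Big]\le\frac{2A}\lambda.$$
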